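\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Public Goods Funding with an\\ Arbitrarily Small Subsidy Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic Finance funds public goods optimally without a list of participants, but with $N$ identical citizens its sponsor pays a share $1-1/N$ of the cost. We obtain the same optimality with an arbitrarily small share. The model is unchanged: complete information, quasi-linear utility, and concave, nondecreasing, differentiable values. For each $\eps>0$ we give one explicit mechanism, independent of the population, in which every optimal funding level arises in equilibrium, every pure equilibrium in which someone participates is exactly optimal, and the sponsor never pays more than a share $\eps$. Like Quadratic Finance, it takes one number from each citizen and is open, anonymous, continuous, monotone and homogeneous. Unlike Quadratic Finance, it makes each payment depend, very sensitively, on the messages of others. Within a natural class of mechanisms, we show that dependence on others is necessary and that $\eps=0$ is impossible.
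\end{abstract}

\section{Introduction}

A sponsor of public goods often knows neither which projects are valuable nor who benefits from them. \citet{bhw}, henceforth BHW, showed that such a sponsor can still achieve optimal funding. Under their Quadratic Finance (QF) mechanism, anyone may contribute to any project, and a project with contributions $c_1,\dots,c_N$ receives $(\sum_i\sqrt{c_i})^2$. Their main result, Proposition~3, is that equilibrium funding is optimal, provided that the sponsor covers the deficit and citizens ignore it.

This proviso is demanding. With $N$ identical citizens, the deficit is a share $1-1/N$ of total funding. If citizens pay for it through equal taxes and take this into account, the marginal social value of the good at a symmetric equilibrium is almost twice its marginal cost. If the sponsor scales down the match, the good is again underfunded. It is natural to suspect that a large subsidy is the price of letting contributors come and go freely.

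We show that it is not. Our mechanism, Nested Quadratic Finance (NQF), computes funding from an infinite nest of squares of sums of roots. On the margin, it charges each citizen a share of the cost equal to the elasticity of funding with respect to her message. For each $\eps>0$, a single choice of its parameter gives the following guarantee in BHW's model. \emph{Funding is exactly optimal, in the same sense as under QF, and the deficit is at most a share $\eps$ of funding, for every number of citizens and at every profile of messages.} As under QF, optimality refers to pure Nash equilibria under complete information, and excepts the profile at which nobody participates.

The bound also holds on the margin. Consequently, if citizens bear the deficit themselves, in any shares, then in every pure equilibrium with participation the marginal social value of the good is within $\eps$ of its marginal cost. One variant needs no sponsor at all and equates marginal social value to $1/(1-\eps)$. Another removes the inefficient no-participation equilibrium with an arbitrarily small seed.

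These gains have a cost. A citizen's payment is no longer fixed by her own message, and for given messages, funding grows exponentially in the number of participants. We prove that neither feature can be avoided by mechanisms that share the structural properties of QF, assuming differentiability for the first and symmetric equilibria for the second. We also prove that no such mechanism is optimal with zero deficit.

Section~\ref{background} reviews earlier work. Section~\ref{model} sets out the model and shows why mechanisms that charge citizens their stated contributions must run large deficits. Section~\ref{design} defines NQF and proves the main theorem. Section~\ref{extensions} treats variants and limits, and Section~\ref{conclusion} concludes.

\section{Background}\label{background}

\subsection{The cost of matching}

Voluntary contributions need no sponsor but underfund public goods \citep{bbv}. BHW propose mixing them with QF when the sponsor's capital is limited. \citet{pasquini20} shows how quickly the matching requirement of QF grows, documents the early exhaustion of matching pools on the Gitcoin platform, and analyzes the inefficiency of the mixture. \citet{pasquini22} gives a variant that equalizes marginal social values across projects competing for a fixed pool. These papers ration a scarce subsidy, whereas we reduce the subsidy that optimality requires. In another direction, \citet{fm} show that under incomplete information QF is efficient only in knife-edge cases. We do not address that problem.

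\subsection{Literature}

For a fixed list of participants, efficient Nash equilibria are compatible with a balanced budget \citep{gl,hurwicz,walker,tian}. These mechanisms lie outside the class we study, in which a citizen is absent when she sends zero, enters continuously, and cannot reduce funding by entering. Proposition~\ref{limits} shows that exact balance is impossible in this class. For a binary project, \citet{guo} gives a strategy-proof mechanism without deficit whose welfare approaches the optimum as the population grows.

The closest design that does not need a list of participants is the fixed-prize lottery of \citet{morgan}. It is self-financing and approaches the first best as the prize grows. Its accuracy, however, depends on the population, and its advantage over voluntary contributions can vanish in large groups \citep{cl}. Our guarantee is exact and uniform in the population.

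We borrow three ideas. Efficient equilibria with scalar messages, obtained by charging each agent the integral of a suitable marginal price, appear in the work of \citet{mb}, \citet{yh} and \citet{jt} on divisible resources; \citet{tvbs} bring such mechanisms close to budget balance for a private good. Raising revenue by making contributors pivotal is the logic of provision point mechanisms \citep{bl}. Nested power aggregators go back to \citet{sato} and \citet{mcfadden}. Our contribution is a single symmetric aggregator for which the deficit is small in every population, and the proof that it is.

\section{Model}\label{model}

\subsection{Preferences and actions}

We use the model of BHW. Values are additive across goods and each good is funded separately, so we consider one good. There are $N$ citizens, where $N$ is finite but arbitrary. Citizen $i$ obtains $V_i(F)-t_i$ when the good receives funding $F\ge0$ and she pays $t_i$. Each $V_i$ is continuous, concave and nondecreasing on $[0,\infty)$ and differentiable on $(0,\infty)$, with $V_i(0)=0$. The right derivative $V_i'(0)$ may be infinite. We write $V=\sum_iV_i$.

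Each citizen sends a message $m_i\ge0$, and is \emph{active} if $m_i>0$. An equilibrium is a pure Nash equilibrium of the resulting game of complete information.

\subsection{Funding mechanisms}

A mechanism specifies, for each $N$ and each $m\in\R_+^N$, a funding level $F(m)$ and payments $t_i(m)$. Its deficit is
\[
D(m)=F(m)-\sum_i t_i(m).
\]
Until Section~\ref{taxes}, a sponsor pays the deficit. Under QF, $F(m)=(\sum_i\sqrt{m_i})^2$ and $t_i(m)=m_i$. The next definition collects the structural properties of QF that we wish to keep.

\begin{definition}[Regular Mechanisms]
A mechanism is \emph{regular} if it has the following properties.
\begin{enumerate}
\item[(R1)] \emph{Openness.} A citizen who sends $0$ pays $0$, and deleting her changes neither funding nor any other payment.
\item[(R2)] \emph{Anonymity.} Permuting the messages permutes the payments and leaves funding unchanged.
\item[(R3)] \emph{Continuity and monotonicity.} Funding and payments are continuous on $\R_+^N$, and funding is nondecreasing in each message.
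\item[(R4)] \emph{Homogeneity.} Funding and payments are homogeneous of degree one.
\item[(R5)] \emph{Private goods.} If $N=1$, then $F(m)=t_1(m)=m_1$.
\end{enumerate}
\end{definition}

Private contributions, QF and their mixtures are all regular. Note that (R1), (R3) and (R5) imply $F(m)\ge\max_im_i$.

\subsection{Welfare and optimality}

A funding level is \emph{optimal} if it maximizes welfare $V(x)-x$ over $x\ge0$. A level $x>0$ is optimal exactly when $V'(x)=1$, and $0$ is optimal exactly when $V'(0)\le1$.

\begin{definition}[Optimality]\label{optimal}
A mechanism is \emph{optimal} if, for every $N$ and all values, every optimal level is funded in some equilibrium and every equilibrium $m\ne0$ funds an optimal level.
\end{definition}

This is the sense in which QF is optimal. The exception for $m=0$ cannot be dropped. By (R1) and (R5), the zero profile is an equilibrium of a regular mechanism exactly when $V_i'(0)\le1$ for all $i$, and this can happen when $V'(0)>1$. We return to this point in Section~\ref{seed}.

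\subsection{Mechanisms with large deficits}

Call a mechanism \emph{pay-as-bid} if $t_i(m)=m_i$. Changing the funding formula alone cannot reduce the deficit of QF.

\begin{proposition}[Limits of Pay-as-Bid Mechanisms]\label{pab}
Consider a regular pay-as-bid mechanism with $F$ differentiable on $(0,\infty)^n$ for every $n$.
\begin{enumerate}
\item[(a)] With $N$ identical citizens, every equilibrium $m\neq0$ satisfies $V'(F)=N(1-D/F)$.
\item[(b)] If the mechanism is optimal and $F$ is concave in each message separately, then it is QF.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The first-order condition of an active citizen is $(V'(F)/N)\,\partial F/\partial m_i=1$. Multiply by $m_i$ and sum over active citizens. Euler's identity gives $V'(F)F/N=\sum_im_i=F-D$.

(b) Let $Q(m)=(\sum_i\sqrt{m_i})^2$. The ratio $F/Q$ is positive, continuous and homogeneous of degree zero on $\R_+^N\setminus\{0\}$, so it attains its maximum and its minimum. Let $r$ be either value, attained at $m$. By (R1) we may delete the inactive citizens. Then $m$ is an interior extremum, so
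\[
g_i:=\frac{\partial F}{\partial m_i}(m)=r\,\frac{\sum_j\sqrt{m_j}}{\sqrt{m_i}},\qquad\text{and hence}\qquad\sum_i\frac1{g_i}=\frac1r.
\]
By concavity in each message, $m$ is an equilibrium for the values $V_i(x)=x/g_i$. Optimality gives $\sum_i1/g_i=1$. Thus both extreme values of $F/Q$ equal $1$.
\end{proof}

By part (a), optimal funding for identical citizens requires $D=(1-1/N)F$. Conversely, $D\le\eps F$ forces $V'(F)\ge(1-\eps)N$, which is hardly better than private contributions. Part (b) settles, within this class, the uniqueness question that BHW raise in their Section~5.4.

\section{Design and Analysis}\label{design}

Fix a real number $\beta\ge2$. For $k=0,1,2,\dots$ put
\[
\beta_k=2^k\beta,\qquad a_{ik}=2^{-k}m_i^{1/\beta_k},\qquad A_k=\sum_ia_{ik}.
\]
Define
\[
Z_k=A_k+\Bigl(A_{k+1}+\bigl(A_{k+2}+\cdots\bigr)^2\Bigr)^2
\]
as the increasing limit, as $K\to\infty$, of the truncations in which $A_l$ is replaced by $0$ for $l>K$. Lemma~\ref{series} shows that the limit is finite, so that
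\begin{equation}\label{recursion}
Z_k=A_k+Z_{k+1}^2.
\end{equation}
Let $\zeta\ge1$ be the value of $Z_0$ when a single citizen sends $1$. We use the notation
\[
\theta_i=m_i\frac{\partial}{\partial m_i},\qquad I_i[g](m)=\int_0^{m_i}g(y,m_{-i})\,\frac{dy}{y},
\]
so that $I_i[\theta_ig](m)=g(m)-g(0,m_{-i})$.

\begin{definition}[Nested Quadratic Finance]
The NQF mechanism has funding level, marginal prices and payments
\[
F=\Bigl(\frac{Z_0}{\zeta}\Bigr)^{\beta},\qquad p_i=\frac{\theta_iF}{F}\quad(m\ne0),\qquad t_i=I_i[\,p_i\,\theta_iF\,].
\]
\end{definition}

As citizen $i$ raises her message from zero, she pays for a share $p_i$ of each additional unit of funding. Applied to the funding formula of QF, the same payment rule gives $t_i=m_i$.

\begin{theorem}[Optimality with a Small Subsidy]\label{main}
Let $0<\eps<1$ and $\beta\ge1+25/\eps^2$. Then NQF is regular, and the following hold for every number of citizens.
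\begin{enumerate}
\item[(a)] NQF is optimal in the sense of Definition~\ref{optimal}. Each positive optimal level is funded by exactly one equilibrium, and there $p_i=V_i'(F)$ for all $i$.
\item[(b)] $0\le D(m)\le\eps F(m)$ at every profile $m$.
\item[(c)] $|D(m')-D(m)|\le\eps\,\bigl(F(m')-F(m)\bigr)$ whenever $m'\ge m$ coordinatewise.
\end{enumerate}
\end{theorem}

We prove regularity and part (a) in Section~\ref{baseline}, and parts (b) and (c) in Section~\ref{bounding}.

\subsection{Baseline analysis}\label{baseline}

Write $m^\alpha=\prod_im_i^{\alpha_i}$, with $0^0=1$.

\begin{lemma}[Series Expansion]\label{series}
For each $N$ and $k$,
\[
Z_k(m)=\sum_\alpha c_{k\alpha}m^\alpha,\qquad c_{k\alpha}\ge0,\qquad\sum_\alpha c_{k\alpha}<\infty,
\]
where $\alpha$ ranges over countably many vectors in $\R_+^N$ with $\sum_i\alpha_i=1/\beta_k$. The functions $Z_k$, $\theta_iZ_k$ and $\theta_i\theta_jZ_k$ are continuous, nonnegative and nondecreasing on $\R_+^N$, and $\theta_iZ_k=0$ when $m_i=0$.
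\end{lemma}

\begin{proof}
Since $2/\beta_{k+1}=1/\beta_k$, downward induction shows that each truncation of $Z_k$ is a finite sum of monomials of degree $1/\beta_k$. Its coefficients are nonnegative and nondecreasing in $K$. Their sum is the value of the truncation at $m=(1,\dots,1)$, where $A_k=N2^{-k}$.

Choose $L$ with $4N\le2^L<8N$. At this profile $A_k\le1/4$ for $k\ge L$, so downward induction bounds every truncation of $Z_k$ by $1/2$ for $k\ge L$. The finitely many earlier levels are then bounded uniformly in $K$ as well. Monotone convergence gives the series.

On $[0,M]^N$ each monomial is at most $M^{1/\beta_k}$, and $\theta_i$ multiplies it by $\alpha_i\in[0,1]$. So the series and all its termwise $\theta$-derivatives converge uniformly on bounded sets. The remaining claims hold term by term.
\end{proof}

For $m\ne0$ define the \emph{share} of citizen $i$ at level $k$ by
\[
s_{ik}=\beta_k\,\frac{\theta_iZ_k}{Z_k},\qquad\text{so that}\qquad p_i=s_{i0}.
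\]
Regard the numbers $c_{k\alpha}m^\alpha/Z_k$ as a probability distribution over $\alpha$. Then
\begin{equation}\label{moments}
s_{ik}=\beta_k\,\mathbb E[\alpha_i],\qquad\theta_js_{ik}=\beta_k\operatorname{Cov}(\alpha_i,\alpha_j).
\end{equation}
Hence $\sum_is_{ik}=1$, and $s_{ik}$ is nondecreasing in $m_i$. Also $p_i>0$ exactly when $m_i>0$, because $Z_0$ contains the monomial $m_i^{1/\beta}$. Since $p_i$ is nondecreasing in $m_i$,
\begin{equation}\label{paybound}
0\le t_i(m)\le p_i(m)\bigl(F(m)-F(0,m_{-i})\bigr).
\end{equation}

Regularity now follows. Properties (R1), (R2), (R4) and (R5), and the continuity and monotonicity of $F$, are immediate from the definition and Lemma~\ref{series}. For the continuity of $t_i$, fix $\eta>0$. The part of the defining integral with $y\ge\eta$ is continuous in $m$. The rest lies between $0$ and $F(\eta,m_{-i})-F(0,m_{-i})$, which tends to $0$ with $\eta$, uniformly on bounded sets.

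\begin{lemma}[Equilibrium Conditions]\label{foc}
A profile $m\ne0$ is an equilibrium if and only if $V_i'(F(m))=p_i(m)$ for all $i$.
\end{lemma}

\begin{proof}
Fix $m_{-i}$. Funding is continuous, strictly increasing and unbounded in $m_i$. So citizen $i$ in effect chooses a level $x\ge x_0:=F(0,m_{-i})$ and pays $\int_{x_0}^x\pi(y)\,dy$, where $\pi(y)$ is the value of $p_i$ at the message that produces level $y$. The function $\pi$ is continuous and nondecreasing, so her payoff is concave in $x$.

If $m_i>0$, her choice is interior, and it is a best response exactly when $V_i'(F)=p_i$. If $m_i=0$, then $x_0>0$ and $\pi(x_0)=0$, so her choice is a best response exactly when $V_i'(F)\le0$. As $V_i$ is nondecreasing, this again means $V_i'(F)=p_i$.
\end{proof}

\begin{lemma}[Attainable Prices]\label{onto}
For every $x>0$ and every probability vector $\lambda\in\R_+^N$, exactly one profile has $F(m)=x$ and $p(m)=\lambda$.
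\end{lemma}

\begin{proof}
The active citizens must be those with $\lambda_i>0$, so by (R1) we may assume that all $\lambda_i$ are positive. For $z\in\R^N$ let
\[
h(z)=\log F(e^{z_1},\dots,e^{z_N})-\lambda\cdot z.
\]
The gradient of $h$ is $p-\lambda$, and $h$ is unchanged when a constant is added to all coordinates. On the closed set $\{\max_iz_i=0\}$ we have $F\ge1$, so $h(z)\ge\sum_i\lambda_i|z_i|$. Thus $h$ attains a global minimum, and there $p=\lambda$.

By \eqref{moments}, the second derivative of $h$ in direction $u$ is $\beta\operatorname{Var}(\alpha\cdot u)$. Every monomial $m_i^{1/\beta}$ occurs in $Z_0$, so this is positive unless $u$ is constant. The profiles with $p=\lambda$ therefore form a single ray. By homogeneity, exactly one of them has $F=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
At an equilibrium $m\ne0$, Lemma~\ref{foc} gives $V'(F)=\sum_ip_i=1$, so $F$ is optimal. If $x>0$ is optimal, then $(V_i'(x))_i$ is a probability vector, and Lemmas~\ref{foc} and~\ref{onto} give exactly one equilibrium that funds $x$. If $0$ is optimal, then $V_i'(0)\le1$ for all $i$, so $m=0$ is an equilibrium.
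\end{proof}

\subsection{Intuition}

Optimality comes from Euler's identity: the elasticities of a homogeneous function of degree one sum to one, as Lindahl prices must. A deficit arises because citizen $i$ pays less than her Lindahl bill $p_iF$. The shortfall is small if lowering her message makes funding collapse long before it makes her price fall.

Consider first the unnested formula $F=(\sum_im_i^{1/\beta})^\beta$ with our payment rule. This is the public goods analogue of the mechanisms of \citet{yh} and \citet{jt}, and $\beta=2$ is QF. With $N$ equal positive messages, direct integration gives
\[
\frac DF=\frac{N-1-N(1-1/N)^\beta}{\beta-1}.
\]
This is small when $\beta$ is much larger than $N$, but it tends to $1$ as $N\to\infty$ for every fixed $\beta$. The exponent must therefore grow with the number of contributors. It cannot simply be set by counting them, since a negligible message would then change funding discontinuously.

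The nest lets the messages select the exponent. Level $k$ has exponent $2^k\beta$, which suits a group of about $2^k$ citizens. If the sum $A_k$ is spread over many more citizens than that, then $A_{k+1}^2$ is much larger than $A_k$. This is the same effect by which QF favors many small contributions. Such a group therefore acts through a deeper level, where the exponent is large enough for it. Inequality \eqref{spread} below makes this precise.

\subsection{Bounding the deficit}\label{bounding}

For $m\ne0$ define
\[
\Pi_0=1,\qquad\Pi_{k+1}=\Pi_k\,\frac{Z_{k+1}^2}{Z_k},\qquad q_{jk}=\Pi_k\,\frac{a_{jk}}{Z_k}=\frac{Z_1\cdots Z_k}{Z_0}\,a_{jk},
\]
where the empty product is $1$. By \eqref{recursion}, $\sum_jq_{jk}=\Pi_k-\Pi_{k+1}$, so $0<\Pi_{k+1}\le\Pi_k\le1$. One can read $q_{jk}$ as the part of citizen $j$'s price that comes from level $k$.

\begin{lemma}[Estimates on the Nest]\label{nest}
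At every $m\ne0$ we have $q_{jk}\le p_j$ for all $j$ and $k$, and
\begin{gather}
\beta\,\frac{\theta_j^2Z_0}{Z_0}\le\sum_{k\ge0}\frac{q_{jk}}{\beta_k}+p_j\sum_{k\ge1}\frac{s_{jk}}{\beta_k},\label{curvature}\\
\sum_{k\ge0}\sum_j\sqrt{2^{-k}q_{jk}}\le4.\label{spread}
\end{gather}
\end{lemma}

\begin{proof}
Let $u_{jk}=\beta_k\theta_j^2Z_k/Z_k$. Since $\alpha_j\le1/\beta_k$ in the series for $Z_k$, we have $0\le u_{jk}\le1/\beta_k$. Apply $\theta_j$ to \eqref{recursion} once and then twice, and multiply each result by $\Pi_k\beta_k/Z_k$. Using $\beta_{k+1}=2\beta_k$, we obtain
\begin{align*}
\Pi_ks_{jk}&=q_{jk}+\Pi_{k+1}s_{j,k+1},\\
\Pi_ku_{jk}&=\frac{q_{jk}}{\beta_k}+\frac{\Pi_{k+1}s_{j,k+1}^2}{\beta_{k+1}}+\Pi_{k+1}u_{j,k+1}.
\end{align*}
The first identity gives $q_{jk}\le\Pi_ks_{jk}\le p_j$. Sum the second over $k$. Since $\Pi_ku_{jk}\to0$ and $\Pi_ks_{jk}^2\le p_js_{jk}$, this gives \eqref{curvature}.

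For \eqref{spread}, note that $\sqrt{2^{-k}a_{jk}}=2a_{j,k+1}$ and $\sqrt{\Pi_k/Z_k}=\sqrt{\Pi_{k+1}}/Z_{k+1}$. Hence $\sqrt{2^{-k}q_{jk}}=2q_{j,k+1}/\sqrt{\Pi_{k+1}}$, and
\[
\sum_j\sqrt{2^{-k}q_{jk}}=2\,\frac{\Pi_{k+1}-\Pi_{k+2}}{\sqrt{\Pi_{k+1}}}\le4\Bigl(\sqrt{\Pi_{k+1}}-\sqrt{\Pi_{k+2}}\Bigr).
\]
The sum over $k$ telescopes.
\end{proof}

In the rest of this subsection we write $Z=Z_0$.

\begin{lemma}[The Marginal Deficit]\label{marginal}
If $m_i>0$, then $D$ is differentiable in $m_i$ and $\theta_iD=\sum_j(U_j-L_j)$, where the sum is over active citizens $j\ne i$ and
\[
U_j=I_j\Bigl[\theta_iF\cdot\beta\,\frac{\theta_j^2Z}{Z}\Bigr]\ge0,\qquad L_j=I_j\Bigl[\theta_jF\cdot\beta\,\frac{\theta_i\theta_jZ}{Z}\Bigr]\ge0.
\]
\end{lemma}

\begin{proof}
Let $j\ne i$ be active. The series gives $\theta_j^2Z\le\theta_jZ/\beta$ and $\theta_i\theta_jZ\le\theta_jZ/\beta$. So both integrands are at most $p_jF=\theta_jF$, and $U_j$ and $L_j$ are finite.

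We have $t_j=I_j[p_j^2F]$. By \eqref{moments}, $|\theta_ip_j|\le1/\beta\le1/2$, so
\[
|\theta_i(p_j^2F)|=|2p_jF\,\theta_ip_j+p_ip_j^2F|\le2\,\theta_jF.
\]
The function $\theta_jF=\beta\zeta^{-\beta}Z^{\beta-1}\theta_jZ$ is nondecreasing in $m_i$, and $I_j[\theta_jF]\le F$. Its value at a slightly larger $m_i$ therefore serves as a dominating function, and we may differentiate under the integral sign.

For any index $l$ we have $\theta_lp_j=\beta\,\theta_l\theta_jZ/Z-p_lp_j/\beta$, which is symmetric in $l$ and $j$. Therefore
\[
\theta_i(p_j^2F)-\theta_j(p_ip_jF)=F\,(p_j\theta_ip_j-p_i\theta_jp_j)=\frac{\beta F}{Z}\bigl(p_j\,\theta_i\theta_jZ-p_i\,\theta_j^2Z\bigr).
\]
Apply $I_j$. Since $m_i>0$, the product $p_ip_jF$ tends to $0$ as $m_j\to0$. We obtain
\[
\theta_it_j=p_j\,\theta_iF+L_j-U_j.
\]
Finally $\theta_it_i=p_i\,\theta_iF$, and the prices of the active citizens sum to $1$. Subtracting all the payment derivatives from $\theta_iF$ gives the claim.
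\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b) and (c)]
Fix $m$ with $m_i>0$ and an active citizen $j\ne i$. A bar denotes the value of a function at $m$. Unbarred functions inside $I_j$ are evaluated at $(y,m_{-j})$ with $0<y\le m_j$. Put
\[
\rho=(Z/\bar Z)^{\beta-1},\qquad\gamma=\frac{\beta}{\beta-1}.
\]
Then
\begin{equation}\label{basic}
I_j[\rho\,p_j]=\beta\bar Z^{1-\beta}\,I_j[Z^{\beta-2}\theta_jZ]\le\gamma.
\end{equation}

\emph{The terms $L_j$.} We have $\theta_jF/Z=\rho\,p_j\bar F/\bar Z$, and $\theta_i\theta_jZ$ is nondecreasing. So \eqref{basic} gives $L_j\le\gamma\beta\,\overline{\theta_i\theta_jZ}\,\bar F/\bar Z$. Summed over all $j$, the nonnegative terms $\theta_i\theta_jZ$ add up to $\theta_iZ/\beta$, by homogeneity. Hence
\begin{equation}\label{Lbound}
\sum_jL_j\le\gamma\,\bar F\,\frac{\overline{\theta_iZ}}{\bar Z}=\frac{\overline{\theta_iF}}{\beta-1}.
\end{equation}

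\emph{The terms $U_j$.} Since $\theta_iZ$ is nondecreasing, $\theta_iF\le\rho\,\overline{\theta_iF}$. Since $s_{jk}$ is nondecreasing in $m_j$, we have $s_{jk}\le\bar s_{jk}$. Thus \eqref{curvature} and \eqref{basic} give
\begin{equation}\label{Ufirst}
\frac{U_j}{\overline{\theta_iF}}\le\sum_{k\ge0}\frac{I_j[\rho\,q_{jk}]}{\beta_k}+\gamma\sum_{k\ge1}\frac{\bar s_{jk}}{\beta_k}.
\end{equation}
We bound each term of the first sum in two ways. First, $q_{jk}\le p_j$ and \eqref{basic} give
\[
\frac{I_j[\rho\,q_{jk}]}{\beta_k}\le\frac{\gamma}{\beta_k}=\frac{2^{-k}}{\beta-1}.
\]
Second, $\rho\,q_{jk}=\bar Z^{1-\beta}Z^{\beta-2}Z_1\cdots Z_k\,a_{jk}$. The factor multiplying $a_{jk}$ is nondecreasing in $y$, because $\beta\ge2$. So $\rho\,q_{jk}\le\bar q_{jk}\,(y/m_j)^{1/\beta_k}$, and integrating gives
\[
\frac{I_j[\rho\,q_{jk}]}{\beta_k}\le\bar q_{jk}.
\]
The term is therefore at most the geometric mean of the two bounds, $\sqrt{2^{-k}\bar q_{jk}}/\sqrt{\beta-1}$. Now sum \eqref{Ufirst} over $j$. Using \eqref{spread}, $\sum_j\bar s_{jk}\le1$ and $\sum_{k\ge1}1/\beta_k=1/\beta$, we find
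\begin{equation}\label{Ubound}
\sum_jU_j\le\Bigl(\frac4{\sqrt{\beta-1}}+\frac1{\beta-1}\Bigr)\overline{\theta_iF}.
\end{equation}

\emph{Conclusion.} The constants in \eqref{Lbound} and \eqref{Ubound} are both at most $5/\sqrt{\beta-1}\le\eps$. By Lemma~\ref{marginal}, $|\theta_iD|\le\eps\,\theta_iF$ whenever $m_i>0$. The continuous functions $\eps F+D$ and $\eps F-D$ are therefore nondecreasing in each message, which is (c). Comparing with the zero profile gives $D\le\eps F$. Summing \eqref{paybound} over citizens gives $D\ge0$.
\end{proof}

From here on, $\eps$ and $\beta$ are as in Theorem~\ref{main} whenever we discuss NQF.

\subsection{Properties of the mechanism}

BHW call a mechanism individually rational if a dollar paid through it buys at least as much funding as a dollar donated directly. NQF has this property because $p_i\le1$. Moreover, although citizens now pay nearly the whole cost, no group would do better on its own. The argument is the usual one for Lindahl prices \citep{foley}.

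\begin{proposition}[No Group Does Better Alone]
At every equilibrium $m\ne0$ of NQF, for every set $S$ of citizens and every $x\ge0$,
\[
\sum_{i\in S}\bigl(V_i(F)-t_i\bigr)\ge\sum_{i\in S}V_i(x)-x.
\]
\end{proposition}

\begin{proof}
By \eqref{paybound}, Lemma~\ref{foc} and concavity, $V_i(F)-t_i\ge V_i(F)-p_iF\ge V_i(x)-p_ix$. Sum over $S$ and use $\sum_{i\in S}p_i\le1$.
\end{proof}

Participation is voluntary in the same sense as under QF: any citizen may send zero, pay nothing and enjoy whatever the remaining messages fund. This differs from the notion of \citet{sy}, in which the others observe her exit and then revise their messages.

\subsection{Incorporating the deficit}\label{taxes}

Following Section~4.5 of BHW, suppose that citizen $i$ bears a cost $\tau_i\ge0$ per unit of deficit, so that her payoff is $V_i(F)-t_i-\tau_iD$. Let $\Lambda=\sum_i\tau_i$, which equals $1$ under tax finance. For QF with small $\tau_i$, BHW find $V'(F)\approx1+\Lambda$ when all citizens' first-order conditions hold. NQF reduces the distortion to at most $\eps\Lambda$, without any knowledge of the $\tau_i$.

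\begin{proposition}[Internalized Deficits]\label{tax}
Under NQF with arbitrary costs $\tau_i\ge0$:
\begin{enumerate}
\item[(a)] every equilibrium $m\ne0$ satisfies $|V'(F)-1|\le\eps\Lambda$;
\item[(b)] at each equilibrium profile of the game in which the sponsor pays, citizen $i$ can gain at most $\eps\tau_iF$ by deviating.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Citizen $i$ can raise funding by $h$ for an extra payment of $p_ih+o(h)$. By Theorem~\ref{main}(c), the deficit changes by at most $\eps h$. So $V_i'(F)\le p_i+\eps\tau_i$. An active citizen can also lower funding, which gives $V_i'(F)\ge p_i-\eps\tau_i$. For an inactive citizen this last inequality holds because $p_i=0$. Sum over citizens.

(b) No deviation raises $V_i(F)-t_i$. By Theorem~\ref{main}(b), the deficit can fall by at most $\eps F$.
\end{proof}

We do not claim that an exact equilibrium with participation always exists in this game. The first variant below avoids the issue by running no deficit.

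\section{Variations and Extensions}\label{extensions}

Our two variants keep the funding formula and rescale the prices. Let $\kappa:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and positive on $(0,\infty)$, and charge
\[
t_i^\kappa=I_i[\,\kappa(F)\,p_i\,\theta_iF\,].
\]
In the proof of Lemma~\ref{foc}, the marginal price $\pi(y)$ becomes $\kappa(y)\pi(y)$, which is still continuous and nondecreasing. So $m\ne0$ is an equilibrium exactly when $V_i'(F)=\kappa(F)p_i$ for all $i$. By Lemma~\ref{onto}, these equilibria correspond one-to-one to the solutions $x>0$ of
\begin{equation}\label{kappa}
V'(x)=\kappa(x).
\end{equation}
A lone participant pays $\int_0^x\kappa$ for level $x$, so the zero profile is an equilibrium exactly when $V_i'(0)\le\kappa(0)$ for all $i$. Both variants give up (R5), and the second also gives up the homogeneity of payments.

\subsection{Funding without a sponsor}

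\begin{proposition}[Self-Financing]
Let $\kappa\equiv1/(1-\eps)$, and discard any surplus. Then $F\le\sum_it_i^\kappa\le F/(1-\eps)$ at every profile. Every maximizer of $V(x)-x/(1-\eps)$ is funded in some equilibrium, and every equilibrium $m\ne0$ has $V'(F)=1/(1-\eps)$.
\end{proposition}

\begin{proof}
Total payments are $(F-D)/(1-\eps)$, so Theorem~\ref{main}(b) gives the first claim. The positive maximizers are the solutions of \eqref{kappa}. If $0$ is a maximizer, then $V_i'(0)\le V'(0)\le\kappa(0)$ for all $i$, so $m=0$ is an equilibrium.
\end{proof}

For comparison, private contributions by $N$ identical citizens give $V'(F)=N$.

\subsection{Removing the no-participation equilibrium}\label{seed}

A sponsor can overcome a failure to coordinate by rewarding the first participants, as in \citet{tabarrok}. Here it suffices to discount the first $\delta$ units of funding.

\begin{proposition}[A Small Seed]
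Let $\delta>0$ and $\kappa(x)=\min\{1,x/\delta\}$. The deficit is at most $\eps F+\delta$ at every profile. If an optimal level exists, then an equilibrium exists and every equilibrium has welfare within $\delta$ of the maximum. If in addition $V'(\delta)\ge1$, every equilibrium is exactly optimal.
\end{proposition}

\begin{proof}
The discount applies only below level $\delta$, and $p_i$ is nondecreasing in $m_i$. So $t_i-t_i^\kappa\le p_i\delta$, which gives the bound on the deficit.

Let $x^*$ be optimal. If $V'(0)=0$, then zero is the only equilibrium and is optimal. Otherwise zero is not an equilibrium, since $\kappa(0)=0$. The function $V'-\kappa$ is continuous on $(0,\infty)$, positive near $0$ and nonpositive at $\max\{\delta,x^*\}$. So \eqref{kappa} has a solution.

A solution $x\ge\delta$ has $V'(x)=1$ and is optimal. A solution $x<\delta$ has $V'(x)<1$, which implies $V'(\delta)<1$ and $x^*\le x$. In that case $V(x)-x\ge V(x^*)-\delta\ge V(x^*)-x^*-\delta$.
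\end{proof}

\subsection{Limits to further improvement}

For a regular mechanism, let $\Gamma_N=F(1,\dots,1)$ be the funding generated by $N$ unit messages. Under QF, $\Gamma_N=N^2$. A small subsidy requires much faster growth.

\begin{proposition}[A Positive Deficit and Exponential Growth Are Necessary]\label{limits}
Consider a regular, optimal mechanism with $D\le\eps F$ in every equilibrium, where $0\le\eps<1$.
\begin{enumerate}
\item[(a)] $\eps\ge1/(2\Gamma_2)$. In particular, $\eps>0$.
\item[(b)] If, for identical citizens, every optimal level is funded in a symmetric equilibrium, then $\Gamma_N\ge\eps^{-(N-1)}$ for all $N$.
\end{enumerate}
NQF satisfies the hypothesis of (b) and has $\Gamma_N\le e^{11\beta N}$.
\end{proposition}

\begin{proof}
For $\delta>0$, give each of $N\ge2$ citizens the value
\[
V_i(x)=\frac{1+\delta}{N\delta}\log(1+\delta x).
\]
The unique optimal level is $1$. Let $m$ be an equilibrium that funds it. Citizen $i$ could send zero, and $V_i'\le(1+\delta)/N$, so
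\[
t_i\le V_i(1)-V_i\bigl(F(0,m_{-i})\bigr)\le\frac{1+\delta}N\bigl(1-F(0,m_{-i})\bigr).
\]
Since $\sum_it_i\ge1-\eps$, it follows that
\begin{equation}\label{pivotal}
\frac1N\sum_iF(0,m_{-i})\le\eps+\delta.
\end{equation}
For $N=2$ the left side is $(m_1+m_2)/2$. It is at least $1/(2\Gamma_2)$, because $1=F(m)\le\Gamma_2\max\{m_1,m_2\}$. Letting $\delta\to0$ proves (a). If $m$ is symmetric, the left side of \eqref{pivotal} is $\Gamma_{N-1}/\Gamma_N$. Letting $\delta\to0$ and using $\Gamma_1=1$ proves (b).

Under NQF, the uniqueness in Theorem~\ref{main}(a) makes the equilibria of identical citizens symmetric. For the upper bound, take $m=(1,\dots,1)$ and $L$ as in Lemma~\ref{series}, so that $2^L<8N$ and $Z_L\le1/2$. By \eqref{recursion}, $1+Z_k\le(1+A_k)(1+Z_{k+1})^2$. Using $\log(1+a)\le\sqrt a$,
\[
\log(1+Z_0)\le\sum_{k<L}2^k\sqrt{N2^{-k}}+2^L\log\tfrac32\le\Bigl(\frac{\sqrt8}{\sqrt2-1}+8\log\tfrac32\Bigr)N\le11N.
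\]
Since $\zeta\ge1$, we have $\Gamma_N\le Z_0^\beta\le e^{11\beta N}$.
\end{proof}

Together with Theorem~\ref{main}, part (a) shows that the worst-case subsidy share of regular optimal mechanisms has infimum zero, and that the infimum is not attained. For fixed $\eps$, NQF has $\log\Gamma_N=O(N)$, the smallest order that part (b) allows. We have not determined the best dependence on $\eps$.

\subsection{Collusion and fraud}

Under QF, a person who controls $n$ identities can obtain $n$ dollars for each dollar she pays. Under NQF, the supporters of a project together receive at most $1/(1-\eps)$ dollars of funding for each dollar they pay, however many identities they use.

This limits the sponsor's share of any loss, but it does not protect honest participants. Among $N$ unit messages, each citizen owes at least $(1-\eps)\Gamma_N/N$. Unexpected entrants, real or fake, can therefore raise her bill enormously. Proposition~\ref{limits}(b) shows that this exposure is not peculiar to our formula. An implementation would still need identity verification, and it would need to let citizens revise their messages before payments become final.

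\section{Conclusion}\label{conclusion}

In the model where QF is optimal, the large subsidy it requires is a consequence of charging each citizen her stated contribution. Once payments may depend on the messages of others, the same optimality is available with an arbitrarily small subsidy share, uniformly over all populations.

Our results concern equilibria under complete information. We have not shown that citizens would reach these equilibria by any adjustment process, and the sensitivity of payments makes this question more pressing for NQF than for QF. It would also be useful to know the exact trade-off between the subsidy share and the growth of $\Gamma_N$, since a sponsor may prefer a design between the two.

\end{document}
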